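# Optimal Gradient-Corrected Subsampling for Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Many subsampling methods fit a crude pilot and then use its gradients to get more out of a second subsample. We determine how much this idea can gain for a robust fit when no model is assumed for the data. For least absolute deviation regression with $d$ covariates, we give a gradient-corrected subsampling (GCS) algorithm that reaches relative error $\varepsilon$ in $T$ rounds from subsamples of size

$$\tilde O\big(d\,\varepsilon^{-\gamma_T}\big),\qquad \gamma_T=\frac{2^T}{2^T-1}.$$

One pilot therefore lowers the familiar size $d/\varepsilon^2$ to $d/\varepsilon^{4/3}$, and $O(\log\log(1/\varepsilon))$ pilots lower it to $d/\varepsilon$. We also prove that, for every fixed $T$, any $T$-round procedure needs $\tilde\Omega(d^2\varepsilon^{-\gamma_T})$ bits of memory. Thus GCS is optimal in both $d$ and $\varepsilon$, up to logarithms, among all selection rules, sketches and estimators.

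## Introduction

When a regression data set is too large to hold in memory, a common remedy is to fit the model on a small subsample. Informative subsampling tries to choose that subsample well, often with the help of a pilot estimate (Zhu 2016; Ting and Brochu 2018). Gong, Xi, and Xu (2020) proposed using the pilot for robustness. Their Markov sampler favors observations with small gradients, with the aim of safely correcting a poor pilot on very noisy data. Their work raises a basic question: *how accurate can a robust fit from a subsample be, and how much is a pilot worth?*

The natural target is least absolute deviation (LAD) regression. The acceptance ratio of Gong, Xi, and Xu corresponds to weights inversely proportional to the gradient norm. Weighting squared residuals by reciprocal absolute residuals is the classical reweighting step for an absolute loss. We measure accuracy by the relative excess LAD loss on the full data, which may contain arbitrary outliers.

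Without a pilot, Lewis weight sampling reaches error $\varepsilon$ with $\tilde O(d/\varepsilon^2)$ rows (Cohen and Peng 2015), even in a single scan (Woodruff and Yasuda 2023). This order is necessary if only the sampled responses are seen (Chen and Dereziński 2021; Parulekar, Parulekar, and Price 2021). Li, Wang, and Woodruff (2021) proved a one-scan lower bound of $\tilde\Omega(d/\varepsilon^2)$ bits for estimating the optimal loss.

Pilots are known to help under distributional assumptions (Portnoy and Koenker 1997; Chen, Liu, and Zhang 2019). On arbitrary data, repeated subsampling gives high accuracy for $\ell_p$ losses with $1<p\le2$ (Jambulapati et al. 2024), but that argument needs curvature, which LAD lacks. Interior point methods do handle LAD, using about $\sqrt d$ scans (Liu et al. 2023). To our knowledge, no method with a bounded number of scans was known to improve on the exponent $2$ in high dimension.

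We find the optimal exponent for every fixed number of rounds. Up to logarithms, the answer is as follows.

| Rounds | Rows needed for error $\varepsilon$ | Error from $m$ rows |
|---|---|---|
| $1$ (no pilot) | $d/\varepsilon^2$ | $(d/m)^{1/2}$ |
| $2$ (one pilot) | $d/\varepsilon^{4/3}$ | $(d/m)^{3/4}$ |
| $3$ | $d/\varepsilon^{8/7}$ | $(d/m)^{7/8}$ |
| $T$ | $d/\varepsilon^{\gamma_T}$ | $(d/m)^{1-2^{-T}}$ |

Several ingredients of the algorithm are borrowed. The gradient-corrected loss comes from distributed estimation (Shamir, Srebro, and Zhang 2014; Jordan, Lee, and Yang 2019). The weights and their determinant bound follow Woodruff and Yasuda (2022; 2023), and the covering estimate follows Bourgain, Lindenstrauss, and Milman (1989). Random linear perturbations come from private learning (Chaudhuri, Monteleoni, and Sarwate 2011), as does the use of such stability to control overfitting (Dwork et al. 2015). The new steps are a measure of pilot quality that improves without curvature, and a one-sided comparison that transfers it from the subsample to the full data with no loss in $d$.

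The lower bound uses round elimination (Nisan and Wigderson 1993; Guha and McGregor 2008) and, like Li, Wang, and Woodruff (2021), Fourier analysis on the cube. Its hard instance is a chain of regression problems, each driven by the random fluctuation of the previous one.

The next section fixes the notation and the model. We then describe GCS, prove the upper and lower bounds, and close with what remains open.

## Notations and Preliminaries

The data are rows $\mathbf a_i=(\mathbf x_i,y_i)\in\mathbb Z^{d+1}$, $i\le n$, with entries bounded by $B$ in absolute value. Integer entries express finite precision. Write

$$\boldsymbol\theta=(-\boldsymbol\beta,1),\qquad r_i(\boldsymbol\beta)=\mathbf a_i^\top\boldsymbol\theta,\qquad L(\boldsymbol\beta)=\sum_i|r_i(\boldsymbol\beta)|,\qquad L^*=\min L.$$

The Euclidean norm is $\|\cdot\|$. The letter $C$ denotes absolute constants, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(nB/\varepsilon)$. We may assume that $n$ exceeds an absolute constant.

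**Definition 1** *A $T$-round procedure knows $n,d,B,\varepsilon$ and scans the rows $T$ times in their given order. Its memory is the largest number of bits that it carries from one row to the next. Computation and random coins are free, and the output $\hat{\boldsymbol\beta}$ is computed from the final memory. The procedure is $\varepsilon$-accurate if, on every data set, $L(\hat{\boldsymbol\beta})\le(1+\varepsilon)L^*$ with probability at least $2/3$.*

For the upper bound we assume that $\mathbf A=[\mathbf X,\mathbf y]$ has full column rank. This loses nothing. The first scan below produces a matrix $\mathbf M$ with the same kernel as $\mathbf A$, from which one can delete redundant columns or read off an exact fit. Integrality and Hadamard's inequality then give

$$L^*\ge\big(\det\mathbf A^\top\mathbf A/\det\mathbf X^\top\mathbf X\big)^{1/2}\ge(nB^2)^{-d/2}.$$

Fix $\mu=n^{-4}(nB^2)^{-d/2}\le L^*/n^4$. To break ties we use the Huber function $\rho(t)=\max_{|u|\le1}(ut-\mu u^2/2)$. It satisfies

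$$|t|-\mu/2\le\rho(t)\le|t|,\qquad |\rho'(t)|\le1,\qquad \rho(t)\le t\rho'(t).\tag{1}$$

A pilot supplies guesses $u_i$ for the signs of the residuals. The following quantity measures how well they serve all nearly optimal fits.

**Definition 2** *For $\mathbf u\in[-1,1]^n$, let $F_{\mathbf u,i}=|r_i|-u_ir_i\ge0$ and $F_{\mathbf u}=\sum_iF_{\mathbf u,i}$. The defect of $\mathbf u$ is*

$$q(\mathbf u)=\frac1{L^*}\max_{\boldsymbol\beta}\Big\{F_{\mathbf u}(\boldsymbol\beta)-3\big(L(\boldsymbol\beta)-L^*\big)\Big\}.$$

Since $0\le F_{\mathbf u}\le2L$, we have $0\le q\le2$, and every maximizer satisfies $L\le3L^*$.

## Gradient-Corrected Subsampling

GCS has one tuning parameter, an oversampling factor $\lambda\ge1$. Each round has three steps.

- **Weighted subsampling.** Start from $\mathbf M_0=0$. If $\mathbf a_i\notin\operatorname{range}(\mathbf M_{i-1})$, put $w_i=1$. Otherwise let $\tau_i=\mathbf a_i^\top\mathbf M_{i-1}^+\mathbf a_i$, and let $w_i$ be the smallest of $1,\frac12,\dots,\frac1n$ that is at least $\min\{1,\sqrt{\tau_i}\}$. Set $\mathbf M_i=\mathbf M_{i-1}+\mathbf a_i\mathbf a_i^\top/w_i$ and $\mathbf M=\mathbf M_n$. Row $i$ enters the subsample $S$ independently with probability $\pi_i=\min\{1,\lambda w_i\}\ge1/n$.

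- **Gradient correction.** In the same scan, compute $u_i=\rho'(r_i)$ at the current pilot and accumulate $\sum_iu_i\mathbf a_i$. If there is no pilot, use $\mathbf u=0$.

- **Perturbed refit.** Draw $\mathbf G\sim\mathbf N(0,\mathbf I_{d+1})$, put $\sigma=20\sqrt{\log n}/\lambda$, and minimize the convex function

$$\hat L(\boldsymbol\beta)=\sum_{i=1}^nu_ir_i(\boldsymbol\beta)+\sum_{i\in S}\frac{\rho(r_i(\boldsymbol\beta))-u_ir_i(\boldsymbol\beta)}{\pi_i}-\sigma\langle\mathbf G,\mathbf M^{1/2}\boldsymbol\theta\rangle.\tag{2}$$

A round *fails* if (2) does not have a unique minimizer. Almost surely a minimizer is unique when it exists. Indeed, the linear perturbation has a density, and a convex conjugate is differentiable almost everywhere on its domain.

**Algorithm 1** Gradient-Corrected Subsampling

> **Input:** the data, the number of rounds $T$, and $\lambda$.
>
> 1. Start without a pilot.
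> 2. For $t=1,\dots,T$:
>    - Scan the data to obtain $\mathbf M$, a fresh subsample $S$, and $\sum_iu_i\mathbf a_i$.
>    - Take the minimizer $\boldsymbol\beta_t$ of (2) as the new pilot. If the round fails, continue without a pilot.
>
> **Output:** $\boldsymbol\beta_T$.

**Remark 1** Apart from the tiny smoothing, a row contributes to the sampled term of (2) only if its residual changes sign. A gross outlier whose sign stays fixed is represented exactly by the first sum and causes no sampling error. In this sense only the rows near the pilot fit matter, as Gong, Xi, and Xu suggested.

## Theoretical Assessment

Theorem 1 bounds the error of GCS, and Theorem 2 gives the matching lower bound. We use the following standard results.

**Lemma 1**

*(a) (Bernstein) A sum of independent centered variables, each bounded by $c$ and with total variance $V$, exceeds $\sqrt{2Vx}+cx$ in absolute value with probability at most $2e^{-x}$.*

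*(b) (Pajor and Tomczak-Jaegermann 1986) For any norm $\|\cdot\|_*$, the Euclidean unit ball can be covered by at most $\exp(C(\mathbb E\|\mathbf G\|_*/s)^2)$ balls of $\|\cdot\|_*$-radius $s$, where $\mathbf G$ is standard Gaussian.*

*(c) (Talagrand 1995) Let $b$ have independent components $b^j$. Suppose that $\Psi(b)-\Psi(b')\le\sum_{j:\,b^j\ne b'^j}c_j(b)$ for all $b,b'$, where $c_j\ge0$ and $\sum_jc_j(b)^2\le c^2$. Then $\mathbb P(\Psi\ge\operatorname{med}\Psi+x)\le2e^{-x^2/(4c^2)}$.*

*(d) For $0<x<1$, $\ \mathbb P(\chi_p^2\le(1-x)p)\le e^{-x^2p/4}$ and $\mathbb P(\chi_p^2\ge(1+x)p)\le e^{-x^2p/8}$.*

### Error Bound for GCS

Put $\mathbf v_i=\mathbf M^{-1/2}\mathbf a_i/w_i$ and $\mathbf h(\boldsymbol\beta)=\mathbf M^{1/2}\boldsymbol\theta$. The definition of $\mathbf M$ gives

$$r_i(\boldsymbol\beta)=w_i\langle\mathbf v_i,\mathbf h(\boldsymbol\beta)\rangle,\qquad \mathbf h(\boldsymbol\beta)=\sum_jr_j(\boldsymbol\beta)\mathbf v_j.\tag{3}$$

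**Lemma 2** *We have $\|\mathbf v_i\|\le1$ for all $i$, and $\sum_iw_i\le Cd\log(nB)$.*

PROOF. If $w_i=1$, then $\mathbf a_i\mathbf a_i^\top\preceq\mathbf M$. Otherwise $\mathbf a_i\mathbf a_i^\top\preceq\tau_i\mathbf M_{i-1}\preceq w_i^2\mathbf M$. This proves the first claim.

Now follow the product of the nonzero eigenvalues of $\mathbf M_i$. A row outside the current range multiplies it by the squared distance of that row from the range. There are $d+1$ such rows. Their factors multiply to the square of their determinant, which is at least $1$.

Any other row contributes the factor $1+\tau_i/w_i$. If also $w_i>1/n$, then $w_i\le2\sqrt{\tau_i}$, so this factor is at least $1+w_i/4\ge e^{w_i/5}$. The second claim follows from $\det\mathbf M\le(n^2B^2)^{d+1}$. ■

The next three lemmas concern a single round with a fixed $\mathbf u$. Assume $\lambda\le n$. Let $\xi_i=\mathbf 1\{i\in S\}$ and $\delta=C_0\log^3(n)/\lambda$, where $C_0$ is a large absolute constant.

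**Lemma 3** *With probability at least $1-n^{-3}$, for all $\boldsymbol\beta$,*

$$|\hat L(\boldsymbol\beta)-L(\boldsymbol\beta)|\le\sqrt{\delta F_{\mathbf u}(\boldsymbol\beta)L(\boldsymbol\beta)}+\delta L(\boldsymbol\beta).\tag{4}$$

PROOF. By (1), up to an error of at most $n^2\mu\le L^*/n^2$,

$$\hat L-L=\sum_i(\xi_i/\pi_i-1)F_{\mathbf u,i}-\sigma\langle\mathbf G,\mathbf h\rangle.$$

By (3), the last term is at most $\sigma L\max_j|\langle\mathbf G,\mathbf v_j\rangle|$ in absolute value. This is at most $80L\log(n)/\lambda$, except with probability $2n^{-7}$.

For the sum, put $\mathbf z=\mathbf h/L$. By (3), it lies in $\mathcal K=\operatorname{conv}\{\pm\mathbf v_j\}$. Define

$$\|\mathbf z\|_*=\max_i|\langle\mathbf v_i,\mathbf z\rangle|,\qquad \phi_i(\mathbf z)=|\langle\mathbf v_i,\mathbf z\rangle|-u_i\langle\mathbf v_i,\mathbf z\rangle.$$

Each $\phi_i$ is nonnegative and $2$-Lipschitz for $\|\cdot\|_*$, and $F_{\mathbf u,i}/L=w_i\phi_i(\mathbf z)$. Write $f=F_{\mathbf u}/L$.

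For $0<s\le1$, the set $\mathcal K$ has an $s$-net in $\|\cdot\|_*$ of size $\exp(C\log(n)/s)$. To see this, sample vertices according to a convex representation of a point of $\mathcal K$. This shows that the point is within Euclidean distance $\sqrt s$ of an average of $\lceil1/s\rceil$ vertices. Cover the Euclidean ball around each such average by Lemma 1(b), using $\mathbb E\|\mathbf G\|_*\le C\sqrt{\log n}$.

Let $s_k=2^{-k}$ for $0\le k\le K=\lceil\log_2n\rceil$. Let $\mathbf z_k$ be a net point within $s_k$ of $\mathbf z$, with $\mathbf z_0=0$. Put $\psi_{ik}=(\phi_i(\mathbf z_k)-2s_k)_+$. Then $\psi_{i0}=0$ and

$$(\phi_i(\mathbf z)-4s_k)_+\le\psi_{ik}\le\phi_i(\mathbf z).$$

Hence $|\psi_{ik}-\psi_{i,k-1}|\le\min\{\phi_i(\mathbf z),8s_k\}$.

Consider $\sum_i(\xi_i/\pi_i-1)w_i(\psi_{ik}-\psi_{i,k-1})$. Only rows with $\pi_i=\lambda w_i<1$ contribute. Its terms are therefore bounded by $8s_k/\lambda$, and its variance is at most $8s_kf/\lambda$. The sum depends on $\mathbf z$ only through $(\mathbf z_{k-1},\mathbf z_k)$.

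Apply Lemma 1(a) with $x=C\log(n)/s_k$ and take a union bound over these pairs and over $k$. With probability at least $1-n^{-4}$, all these sums are at most

$$C\Big(\sqrt{f\log(n)/\lambda}+\log(n)/\lambda\Big)$$

in absolute value. The remainders $\phi_i(\mathbf z)-\psi_{iK}$ contribute at most $4ns_K/\lambda\le4/\lambda$. Summing over $k$ proves (4). ■

The next lemma explains the perturbation. An outcome of the refit remains about as likely, or becomes more likely, when a given row is included. Let $\hat{\boldsymbol\beta}$ denote the result of the round.

**Lemma 4** *Let $H:\mathbb R^d\to[0,1]$ be measurable, and read $H(\hat{\boldsymbol\beta})$ as $0$ on failure. For every $i$,*

$$\mathbb EH(\hat{\boldsymbol\beta})\le2\,\mathbb E\big[(\xi_i/\pi_i)H(\hat{\boldsymbol\beta})\big]+2n^{-8}.$$

PROOF. We may assume $\pi_i<1$ and $\mathbf v_i\ne0$. Condition on the other indicators and on the part of $\mathbf G$ orthogonal to $\mathbf v_i$. The remaining coordinate $s$ of $\mathbf G$ has the standard normal density $\varphi$. Put $z(\boldsymbol\beta)=\langle\mathbf v_i,\mathbf h(\boldsymbol\beta)\rangle/\|\mathbf v_i\|$.

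Without and with row $i$, the objective $\hat L/\sigma$ has the respective forms

$$\Phi(\boldsymbol\beta)-sz(\boldsymbol\beta),\qquad \Phi(\boldsymbol\beta)+\chi(z(\boldsymbol\beta))-sz(\boldsymbol\beta).$$

Here $\chi$ is convex and differentiable, with $|\chi'|\le2/(\lambda\sigma)=1/(10\sqrt{\log n})$. Call the two results $\mathbf b_0(s)$ and $\mathbf b_1(s)$.

Let $I$ be the set of $s$ for which the first problem has a unique minimizer. Adding the optimality inequalities for two values of $s$ shows that $z(\mathbf b_0(s))$ is nondecreasing on $I$. Thus

$$\zeta(s)=s+\chi'\big(z(\mathbf b_0(s))\big)$$

satisfies $\zeta(s')-\zeta(s)\ge s'-s$ for $s'>s$. Its inverse is $1$-Lipschitz, so $\int_Ig(\zeta(s))\,ds\le\int_{\mathbb R}g$ for every measurable $g\ge0$.

With $z_0=z(\mathbf b_0(s))$, the second objective at $\zeta(s)$ equals

$$[\Phi-sz]+[\chi(z)-\chi'(z_0)z].$$

Both brackets are minimized at $\mathbf b_0(s)$, the first uniquely. Hence $\mathbf b_1(\zeta(s))=\mathbf b_0(s)$. For $|s|\le4\sqrt{\log n}$, the bound on $\chi'$ gives $\varphi(s)\le2\varphi(\zeta(s))$. Therefore

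$$\int H(\mathbf b_0)\varphi\le2\int H(\mathbf b_1)\varphi+2n^{-8}.$$

The claim follows because $\mathbb E[(\xi_i/\pi_i)H]=\mathbb E[H\mid\xi_i=1]$. ■

**Lemma 5** *Suppose $\delta\le1/100$, and put $\Delta=\sqrt{\delta q(\mathbf u)}+6\delta$. Let $\hat u_i=\rho'(r_i(\hat{\boldsymbol\beta}))$, with $\hat{\mathbf u}=0$ on failure. Then $L(\hat{\boldsymbol\beta})\le(1+4\Delta)L^*$ with probability at least $1-n^{-3}$, and*

$$\mathbb Eq(\hat{\mathbf u})\le4\sqrt{\delta q(\mathbf u)}+25\delta.\tag{5}$$

PROOF. Write $q=q(\mathbf u)$ and $x(\boldsymbol\beta)=L(\boldsymbol\beta)/L^*-1$. By Definition 2, $F_{\mathbf u}/L^*\le q+3x$. On the event (4),

$$\frac{|\hat L-L|}{L^*}\le\sqrt{\delta(q+5x+3x^2)}+\delta(1+x)\le\frac x2+\Delta,$$

where we used $q\le2$ and $\sqrt{5\delta x}\le x/4+5\delta$. So $\hat L$ is coercive, and almost surely the round succeeds. Its minimum lies between $(1-\Delta)L^*$ and $(1+\Delta)L^*$. This gives $x(\hat{\boldsymbol\beta})\le4\Delta$ and

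$$\hat L(\boldsymbol\beta)-\hat L(\hat{\boldsymbol\beta})\le\big(\tfrac32x(\boldsymbol\beta)+2\Delta\big)L^*.$$

Put $\hat r_i=r_i(\hat{\boldsymbol\beta})$. Since $\nabla\hat L(\hat{\boldsymbol\beta})=0$, the left side equals

$$\sum_{i\in S}\pi_i^{-1}\big[\rho(r_i)-\rho(\hat r_i)-\hat u_i(r_i-\hat r_i)\big].$$

By (1), each bracket is at least $F_{\hat{\mathbf u},i}(\boldsymbol\beta)-\mu/2$. Thus, on the event (4), for all $\boldsymbol\beta$,

$$\frac1{L^*}\sum_{i\in S}\frac{F_{\hat{\mathbf u},i}(\boldsymbol\beta)}{\pi_i}\le\tfrac32x(\boldsymbol\beta)+2\Delta+n^{-2}.\tag{6}$$

Let $\boldsymbol\beta^\sharp$ be the lexicographically first maximizer in the definition of $q(\hat{\mathbf u})$. It depends on the subsample only through $\hat{\boldsymbol\beta}$. We may therefore apply Lemma 4 to $H_i=F_{\hat{\mathbf u},i}(\boldsymbol\beta^\sharp)/(6L^*)\in[0,1]$ and sum over $i$.

Off the event (4), the left side of (6) at $\boldsymbol\beta^\sharp$ is at most $6n$. Reading all quantities as zero on failure, we obtain

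$$\mathbb EF_{\hat{\mathbf u}}(\boldsymbol\beta^\sharp)/L^*\le3\,\mathbb Ex(\boldsymbol\beta^\sharp)+4\Delta+Cn^{-2}.$$

Failure adds at most $2n^{-3}$ to $\mathbb Eq(\hat{\mathbf u})$. Hence $\mathbb Eq(\hat{\mathbf u})\le4\Delta+Cn^{-2}$, which implies (5) because $\delta\ge C_0/n$. ■

**Theorem 1** *Let $0<\varepsilon\le1/4$, $1\le T\le n$ and $\lambda=C\varepsilon^{-\gamma_T}\log^3n$. On every data set, with probability at least $0.9$, GCS keeps*

$$O\big(d\,\varepsilon^{-\gamma_T}\log^4(nB)\big)$$

*rows per round and returns $\boldsymbol\beta_T$ with $L(\boldsymbol\beta_T)\le(1+\varepsilon)L^*$. (If $\lambda>n$, keep all rows and solve directly.) It can be run with $\tilde O(d^2\varepsilon^{-\gamma_T})$ bits of memory. The constants do not depend on $T$.*

PROOF. The subsample size follows from Lemma 2 and Lemma 1(a).

Let $q_t$ be the expected defect after $t$ rounds. Then $q_0\le2$. By (5) and Jensen's inequality, $q_t\le4\sqrt{\delta q_{t-1}}+25\delta$. Induction gives

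$$q_t\le100\,\delta^{1-2^{-t}}.$$

In the last round, therefore, $\mathbb E\Delta\le16\,\delta^{1/\gamma_T}$. For large $C$ this is at most $\varepsilon/80$. Markov's inequality and Lemma 5 give the error bound.

It remains to count bits. The matrices $\mathbf M_i$ have integer entries bounded by $n^2B^2$. On the event (4), $L(\boldsymbol\beta_t)\le2L^*\le2nB$, so $\|\boldsymbol\beta_t\|\le(nB)^{Cd}$ by Cramer's rule. Treat any larger pilot as a failure.

Round each pilot to multiples of $\mu/(n^2dB)$, and each $u_i$ to a multiple of $n^{-2}$. These changes add only $O(n^{-2})$ to the expected defect, which the proof of (5) absorbs. A pilot then takes $O(d^2\log(nB))$ bits. Each stored row, and the gradient sum, takes $O(d\log(nB))$ bits. ■

**Remark 2** For full-rank $\mathbf A$, the same error bound holds when a known, finite, nonnegative convex penalty is added to both $L$ and $\hat L$. Lemma 3 remains valid because $\sum_i|r_i|\le L$, and the identity before (6) becomes an inequality in the required direction. This covers ridge and lasso penalties.

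### Lower Bound for All Procedures

The hard instance encodes a chain of binary vectors $b_0,\dots,b_T$, each obtained from the previous one through a large random table. We first show that an accurate fit reveals $b_T$. We then show that a procedure with small memory follows at most one link per round, starting from $b_0$.

**Parameters.** Let $0<\varepsilon<1$, $\ell=\log(8d/\varepsilon)$ and $\Gamma=\ell^{C_13^T}$, where $C_1$ is a large absolute constant. Assume $d\ge\Gamma$ and $\varepsilon\le1/\Gamma$. Set

$$\alpha_T=\tfrac18,\qquad \alpha_{t-1}=\frac{\alpha_t^2}{3072\,\ell},\qquad \eta=\alpha_0^2,\qquad \omega=\lceil\ell^4/\eta\rceil.$$

Let $N=2^k$ be the largest power of two not exceeding $(8\varepsilon\omega^{T+2})^{-\gamma_T}$. Put

$$D=\Big\lfloor\frac d{(T+1)k}\Big\rfloor,\qquad p=Dk,\qquad J=\lceil\alpha_0DN\rceil.$$

Both $1/\alpha_0$ and $\omega$ are at most $\ell^{C2^T}$. For large $C_1$, our assumptions make $\ell$ as large as we wish and give

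$$T\le\ell,\qquad k\le3\ell,\qquad N\ge1/\alpha_0,\qquad \alpha_0^2p\ge\ell,\qquad \omega^{T+2}\le e^\ell.$$

**The chain.** Regard $b\in\{0,1\}^p$ as a list of $D$ addresses $b^j\in\{0,1\}^k$. A *table* $f$ consists of independent vectors $f(j,a)\sim\mathbf N(0,\mathbf I_p)$, for $j\le D$ and $a\in\{0,1\}^k$. Define

$$V(f,b)=D^{-1/2}\sum_{j=1}^Df(j,b^j).$$

Take independent tables $f_1,\dots,f_T$ and an independent uniform $b_0$. Let $V_t=V(f_t,b_{t-1})$ and $b_t=\mathbf 1\{V_t>0\}$, coordinatewise. Each $V_t$ is standard Gaussian. Call it *typical* if $\|V_t\|^2\le(1+\alpha_t/4)p$. Call a coordinate of $b_t$ *weak* if the corresponding entry of $V_t$ is smaller than $\eta$ in absolute value.

**The data set.** The regression parameter is $z=(z_0,\dots,z_T)$, with $z_t\in\mathbb R^p$. Any of the $d$ coordinates left over is fixed at zero by a row of its own.

Let $k_t=\lceil k/2^{t-1}\rceil$ and $Q_t=2^{k_t}$. Then

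$$Q_{t+1}\le2\sqrt{Q_t},\qquad \sqrt{Q_T}\ge N^{2^{-T}}.\tag{7}$$

At level $t\ge1$, split an address as $(c,i)\in\{0,1\}^{k-k_t}\times\{0,1\}^{k_t}$. Split block $j$ of $z_{t-1}$ as $(z',z'')$ in the same way. For $\nu\in\{0,1\}^{k_t}$, define the Walsh transform

$$\hat f_t(j,c,\nu)=Q_t^{-1/2}\sum_i(-1)^{\langle\nu,i\rangle}f_t(j,(c,i)).$$

Let $s_0=1$ and $s_m=2(-1)^m$ for $m\ge1$, so that $\sum_{m=0}^as_m=(-1)^a$. For every $t,j,c,\nu$ and $0\le m\le k$, form the affine function

$$\begin{aligned}\Lambda(z)={}&\langle\nu,z''\rangle-m+\tfrac12-(k+1)\sum_\kappa\big[c_\kappa(1-z'_\kappa)+(1-c_\kappa)z'_\kappa\big]\\&-\frac{s_m}{\ell\sqrt p}\big\langle\hat f_t(j,c,\nu),\,z_t-\tfrac12\mathbf 1\big\rangle.\end{aligned}\tag{8}$$

There are $TDN(k+1)\le e^{2\ell}$ such functions.

A *hint* names at most $100\eta Tp$ coordinates of $(z_1,\dots,z_T)$ and assigns each a value in $\{0,1\}$. The number of hints is at most

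$$(1/\eta)^{100\eta Tp}\le e^{\alpha_0p/2}.\tag{9}$$

Given $b_0$ and a hint, attach an interval $I_\kappa=[\underline z_\kappa,\overline z_\kappa]$ to each coordinate of $z$. It is the single point prescribed by $b_0$ or by the hint when there is one, and $[0,1]$ otherwise. With $R=(k+2)^2$ and $P=\omega^TN$, define the LAD loss

$$L(z)=\sum_{t=1}^T\omega^{T-t}\sum_{\Lambda\text{ at level }t}\big(|\Lambda(z)|+|\Lambda(z)+R|\big)+P\sum_\kappa\big(|z_\kappa-\underline z_\kappa|+|z_\kappa-\overline z_\kappa|\big).\tag{10}$$

Each absolute value is one row. To obtain integer data, clip the entries of $\hat f_t$ to $[-\ell,\ell]$, round the coefficients of (8) to multiples of $1/\lceil e^{5\ell}\rceil$, and clear this common denominator. Then $n,B\le e^{C\ell}$. We ignore the common factor below.

The *true hint* gives the weak coordinates their values in $b=(b_0,\dots,b_T)$. If there are too many weak coordinates, we take it to be empty.

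**Lemma 6** *With probability at least $0.9$, all $V_t$ are typical and the data set with the true hint has the following property: every $z$ with $L(z)\le(1+\varepsilon)L^*$ satisfies $\|z_T-b_T\|_1\le p/8$.*

PROOF. We first check that the following hold together with probability at least $0.9$:

1. All $V_t$ are typical, and all entries of $V_t$ and $\hat f_t$ are at most $\ell$ in absolute value.
2. There are at most $100\eta Tp$ weak coordinates.
3. $|\langle\hat f_t(j,c,\nu),b_t-\frac12\mathbf 1\rangle|\le\ell\sqrt p/8$ for all $t,j,c,\nu$.

The first follows from Lemma 1(d) and Gaussian tails, and the second from Markov's inequality.

For the third, condition on $b_{t-1}$. Then $\hat f_t(j,c,\nu)=\varrho V_t+\sqrt{1-\varrho^2}\,G'$, where $|\varrho|\le D^{-1/2}$ and $G'$ is standard Gaussian and independent of $V_t$. For typical $V_t$, the first part contributes at most $|\varrho|\|V_t\|_1/2\le\sqrt{pk}\le\ell\sqrt p/16$. The second contributes more than $\ell\sqrt p/16$ with probability at most $2e^{-\ell^2/128}$. A union bound completes the check.

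Assume these events, and ignore rounding for now. At $z=b$, write $b_{t-1}^j=(c_j,i_j)$. The first line of (8) is at least $1/2$ when $c=c_j$ and $m\le\langle\nu,i_j\rangle$, and at most $-1/2$ otherwise. The second line is at most $1/4$ in absolute value. Also $|\Lambda(b)|\le R-1$.

Hence $|\Lambda|+|\Lambda+R|$ is differentiable at $b$, with gradient $2\nabla\Lambda$ in the first case and $0$ in the second. Let $g$ be the gradient at $b$ of the first sum in (10).

By Walsh inversion, level $t$ contributes to the $z_t$ part of $g$ the vector

$$-\frac{2\omega^{T-t}}{\ell\sqrt p}\sum_j\sum_\nu(-1)^{\langle\nu,i_j\rangle}\hat f_t(j,c_j,\nu)=-\frac{2\omega^{T-t}\sqrt{Q_t}}{\ell\sqrt k}\,V_t.$$

The only other contribution comes from level $t+1$, when $t<T$. In each coordinate it is at most $2\omega^{T-t-1}(k+1)^2Q_{t+1}$ in absolute value.

Put $\kappa_0=\sqrt{Q_T}/\omega$. By (7) and $\omega\eta\ge\ell^4$, on every coordinate of $z_t$, $t\ge1$, that is not weak, $g$ has the sign of $-V_t$ and magnitude at least $2\kappa_0$. Every coordinate of $g$ has magnitude at most $P/2$. Rounding changes no sign of $\Lambda(b)$ or $\Lambda(b)+R$, and changes each coordinate of $g$ by at most $1/\omega$. After rounding, the two bounds therefore hold with $\kappa_0$ and $P$.

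By convexity,

$$L(z)-L(b)\ge\sum_\kappa\big[g_\kappa(z_\kappa-b_\kappa)+2P\operatorname{dist}(z_\kappa,I_\kappa)\big]\ge\kappa_0\|z-b\|_1.$$

For the last step, if $I_\kappa=[0,1]$ and $z_\kappa$ moves from $b_\kappa$ toward the other endpoint, the gradient term is at least $\kappa_0|z_\kappa-b_\kappa|$. Any other move increases the distance to $I_\kappa$ at unit rate, and $2P-|g_\kappa|\ge\kappa_0$.

Thus $L^*=L(b)$, and counting terms in (10) gives $L(b)\le pN\omega^{T+1}$. By (7) and the choice of $N$, an accurate $z$ satisfies

$$\|z-b\|_1\le\varepsilon pN^{1-2^{-T}}\omega^{T+2}\le p/8.\qquad■$$

The next lemma says that very few tables send a noticeable fraction of inputs into prescribed small sets.

**Lemma 7** *Fix $1\le t\le T$ and put $\alpha=\alpha_t$. Let $F(b,V)\in[0,1]$ vanish when $\|V\|^2>(1+\alpha/4)p$. Suppose that, for each $b$, its mean over a standard Gaussian $V$ is at most $e^{-\alpha p}$. Then a random table $f$ satisfies*

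$$\mathbb P\Big(2^{-p}\sum_bF(b,V(f,b))>e^{-2\alpha_{t-1}p}\Big)\le e^{-2\alpha_{t-1}pJ}.$$

PROOF. View $f$ as a $DN\times p$ matrix. Then $V(f,b)=f^\top e_b$, where the unit vector $e_b$ has entries $D^{-1/2}$ at the positions $(j,b^j)$.

The $J$-th moment of the average is the expected product of $F(b,V(f,b))$ over $J$ independent uniform draws of $b$. Reveal the pairs $(b,V(f,b))$ one at a time. We bound the conditional mean of the next factor.

Let $\Pi$ be the projection onto the span of the earlier vectors $e_b$. Its rank is at most $\alpha_0DN$. For the new draw, $\|\mathbb Ee_b\|^2=1/N$ and $\operatorname{Cov}(e_b)\preceq\mathbf I/(DN)$. Hence

$$\mathbb E\|\Pi e_b\|^2\le1/N+\alpha_0\le\alpha/32.$$

So $\Psi(b)=\|\Pi e_b\|$ has median at most $\sqrt\alpha/4$. Let $y=\Pi e_b/\|\Pi e_b\|$, or $0$ if $\Pi e_b=0$, and call its blocks $y^j$. Then

$$\Psi(b)-\Psi(b')\le\langle y,e_b-e_{b'}\rangle\le\sqrt{2/D}\sum_{j:\,b^j\ne b'^j}\|y^j\|.$$

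Lemma 1(c) gives $\mathbb P(\Psi^2>\alpha/4)\le2e^{-\alpha D/128}$.

Given the past and the new $b$, the vector $V=V(f,b)$ is a known shift of $\sqrt{1-\Psi^2}\,U$, with $U$ standard Gaussian. Suppose $\Psi^2\le\alpha/4$. Consider points where $\|U\|^2\ge(1-\alpha/4)p$ and $\|V\|^2\le(1+\alpha/4)p$. There the ratio of the conditional density of $V$ to the standard Gaussian density is

$$(1-\Psi^2)^{-p/2}e^{(\|V\|^2-\|U\|^2)/2}\le e^{\alpha p/2}.$$

By Lemma 1(d), the conditional mean of the next factor is therefore at most

$$e^{-\alpha p/2}+e^{-\alpha^2p/64}+2e^{-\alpha D/128}\le4e^{-8\alpha_{t-1}p}\le e^{-4\alpha_{t-1}p}.$$

The $J$-th moment is at most $e^{-4\alpha_{t-1}pJ}$, and Markov's inequality finishes the proof. ■

Now give $f_t$ to player $t$ and $b_0$ to player $0$. In each of $T$ rounds, the players write messages of fixed length on a common board, in the order $T,T-1,\dots,0$. Let $\mathcal T_t$ be the event that $V_1,\dots,V_t$ are typical. The *density* of $\mathcal B\subseteq\{0,1\}^p$ is $2^{-p}|\mathcal B|$.

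**Lemma 8** *Consider a deterministic protocol that writes at most $\alpha_0pJ$ bits, and let $0\le t\le T$. Suppose a set $\mathcal B$ is determined by the first $t$ rounds of the board and the inputs of the players other than $t$. If its density is always at most $e^{-\alpha_tp}$, then*

$$\mathbb P(b_t\in\mathcal B,\ \mathcal T_t)\le(2t+1)e^{-\alpha_0p}.$$

PROOF. For $t=0$, the set is independent of the uniform vector $b_0$. Let $t\ge1$ and use induction.

Let $Y$ be the board just after player $t$ speaks in round $t$. Let $O$ denote the inputs of the other players. The rest of round $t$ is determined by $(Y,O)$, so $\mathcal B=\mathcal B(Y,O)$. Both $b_{t-1}$ and $\mathcal T_{t-1}$ are determined by $O$. Each event $\{Y=y\}$ is a product of conditions on the separate inputs, so $f_t$ and $O$ are independent given $Y$.

For each possible $y$, define the nonrandom function

$$F_y(b,V)=\mathbf 1\big\{\|V\|^2\le(1+\alpha_t/4)p\big\}\;\mathbb P\big(\mathbf 1\{V>0\}\in\mathcal B\mid Y=y,\ b_{t-1}=b,\ \mathcal T_{t-1}\big).$$

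Here $V$ is a fixed argument, and $F_y=0$ if the conditioning event is null. Each $F_y$ satisfies the hypothesis of Lemma 7. Conditional independence gives

$$\mathbb P(b_t\in\mathcal B,\ \mathcal T_t)=\mathbb E\big[\mathbf 1_{\mathcal T_{t-1}}F_Y(b_{t-1},V(f_t,b_{t-1}))\big].\tag{11}$$

There are at most $e^{\alpha_0pJ}$ values of $y$. By Lemma 7 and a union bound, except on a set of tables of probability at most $e^{-\alpha_0p}$,

$$2^{-p}\sum_bF_y(b,V(f_t,b))\le e^{-2\alpha_{t-1}p}\quad\text{for every }y.$$

For an exceptional table let $\mathcal B'=\emptyset$. Otherwise let

$$\mathcal B'=\{b:F_Y(b,V(f_t,b))>e^{-\alpha_{t-1}p}\}.$$

This set has density at most $e^{-\alpha_{t-1}p}$. By the speaking order, it is determined by the first $t-1$ rounds and $f_t,\dots,f_T$. The induction hypothesis therefore applies to it. Finally, (11) is at most

$$\mathbb P(b_{t-1}\in\mathcal B',\ \mathcal T_{t-1})+e^{-\alpha_{t-1}p}+e^{-\alpha_0p}\le(2t+1)e^{-\alpha_0p}.\qquad■$$

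**Theorem 2** *Let $T\ge1$, $0<\varepsilon<1$ and $\Gamma=(\log(8d/\varepsilon))^{C_13^T}$. Suppose $d\ge\Gamma$ and $\varepsilon\le1/\Gamma$. There are $n,B\le(d/\varepsilon)^C$ for which every $\varepsilon$-accurate $T$-round procedure has memory at least*

$$d^2\varepsilon^{-\gamma_T}/\Gamma.$$

PROOF. Present the rows of (10) by level, in the order $T,\dots,1$, followed by the remaining rows. Suppose a procedure has memory

$$K\le\frac{\alpha_0pJ}{T(T+1)}.$$

Fix its coins so that it succeeds with probability at least $2/3$ on the random data set with the true hint. Round the $z_T$ part of its output to $\hat b\in\{0,1\}^p$. By Lemma 6, with probability greater than $1/2$, the event $\mathcal T_T$ holds and $\hat b$ is within Hamming distance $p/4$ of $b_T$.

Now run the procedure with any *fixed* hint. Player $t\ge1$ can generate the rows of level $t$, and player $0$ can generate the rest. Passing on the memory gives a protocol with at most $T(T+1)K$ bits.

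A Hamming ball of radius $p/4$ has density at most $e^{-p/8}$. By Lemma 8, the event above has probability at most $(2T+1)e^{-\alpha_0p}$ for this hint. By (9), the probability that it occurs for some hint is at most

$$(2T+1)e^{-\alpha_0p/2}<1/2.$$

This is a contradiction. Hence $K>\alpha_0^2pDN/(T(T+1))$. Our parameters satisfy

$$p\ge\frac d{2(T+1)},\qquad D\ge\frac p{3\ell},\qquad N\ge\frac{\varepsilon^{-\gamma_T}}{128\,\omega^{2T+4}}.$$

Substituting these proves the claim for large $C_1$. ■

**Remark 3** Theorem 2 allows arbitrary summaries of the data. A weighted row occupies $\tilde O(d)$ bits, so a method that stores $m$ rows and $\tilde O(d^2)$ further bits needs $m+d=\tilde\Omega(d\varepsilon^{-\gamma_T})$. For $T=1$, the order $d^2/\varepsilon^2$ is the one conjectured by Li, Wang, and Woodruff (2021) for sketches that preserve the whole $\ell_1$ loss. We make no claim of priority for that case.

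**Corollary 1** *Let $n$ and $B$ be sufficiently large polynomials in $d/\varepsilon$.*

*(a) For each fixed $T$, in the range of Theorem 2, the least memory of an $\varepsilon$-accurate $T$-round procedure is $\tilde\Theta(d^2\varepsilon^{-\gamma_T})$.*

*(b) Subsamples of size $\tilde O(d/\varepsilon)$ suffice with $O(\log\log(1/\varepsilon))$ rounds. If $d$ and $1/\varepsilon$ are polynomially related, then $\Omega(\log\log(1/\varepsilon))$ rounds are necessary for memory $\tilde O(d^2/\varepsilon)$.*

PROOF. Part (a) combines the two theorems. For (b), the choice $T=\lceil\log_2\log_2(1/\varepsilon)\rceil$ gives $\varepsilon^{-\gamma_T}\le4/\varepsilon$. Conversely, suppose $6^T\le\sqrt{\log(1/\varepsilon)}$. Then Theorem 2 applies for small $\varepsilon$, and $\varepsilon^{-(\gamma_T-1)}/\Gamma$ exceeds every fixed power of $\log(1/\varepsilon)$. ■

## Conclusion

We have determined what a pilot is worth in subsampled LAD regression on arbitrary data. With $m$ rows and a fixed number $T$ of rounds, the optimal relative error is $(d/m)^{1-2^{-T}}$ up to logarithms, and GCS attains it. Each additional pilot halves the distance of the exponent from $1$.

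Two questions are left open. The logarithmic loss in Theorem 2 grows with $T$, so the theorem does not determine the optimal memory once the number of rounds is well beyond $\log\log(1/\varepsilon)$. We have also optimized memory and scans only, and have not studied running time or numerical performance.

## References

Bourgain, J.; Lindenstrauss, J.; and Milman, V. 1989. Approximation of zonoids by zonotopes. *Acta Mathematica* 162:73–141.

Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. D. 2011. Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12:1069–1109.

Chen, X., and Dereziński, M. 2021. Query complexity of least absolute deviation regression via robust uniform convergence. In *COLT*.

Chen, X.; Liu, W.; and Zhang, Y. 2019. Quantile regression under memory constraint. *Annals of Statistics* 47(6):3244–3273.

Cohen, M. B., and Peng, R. 2015. $\ell_p$ row sampling by Lewis weights. In *STOC*.

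Dwork, C.; Feldman, V.; Hardt, M.; Pitassi, T.; Reingold, O.; and Roth, A. 2015. Preserving statistical validity in adaptive data analysis. In *STOC*.

Gong, T.; Xi, Q.; and Xu, C. 2020. Robust gradient-based Markov subsampling. In *AAAI*.

Guha, S., and McGregor, A. 2008. Tight lower bounds for multi-pass stream computation via pass elimination. In *ICALP*.

Jambulapati, A.; Lee, J. R.; Liu, Y. P.; and Sidford, A. 2024. Sparsifying generalized linear models. In *STOC*.

Jordan, M. I.; Lee, J. D.; and Yang, Y. 2019. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association* 114(526):668–681.

Li, Y.; Wang, R.; and Woodruff, D. P. 2021. Tight bounds for the subspace sketch problem with applications. *SIAM Journal on Computing*. arXiv:1904.05543.

Liu, S. C.; Song, Z.; Zhang, H.; Zhang, L.; and Zhou, T. 2023. Space-efficient interior point method, with applications to linear programming and maximum weight bipartite matching. In *ICALP*.

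Nisan, N., and Wigderson, A. 1993. Rounds in communication complexity revisited. *SIAM Journal on Computing* 22(1):211–219.

Pajor, A., and Tomczak-Jaegermann, N. 1986. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the American Mathematical Society* 97(4):637–642.

Parulekar, A.; Parulekar, A.; and Price, E. 2021. L1 regression with Lewis weights subsampling. arXiv:2105.09433.

Portnoy, S., and Koenker, R. 1997. The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators. *Statistical Science* 12(4):279–300.

Shamir, O.; Srebro, N.; and Zhang, T. 2014. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*.

Talagrand, M. 1995. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81:73–205.

Ting, D., and Brochu, E. 2018. Optimal subsampling with influence functions. In *NeurIPS*.

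Woodruff, D. P., and Yasuda, T. 2022. High-dimensional geometric streaming in polynomial space. In *FOCS*.

Woodruff, D. P., and Yasuda, T. 2023. Online Lewis weight sampling. In *SODA*. arXiv:2207.08268.

Zhu, R. 2016. Gradient-based sampling: An adaptive importance sampling for least-squares. In *NeurIPS*.
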